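\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\tail}{\overline\rho_p}

\title{A Short Proof of Core-Periphery Structure in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorems of Naik, Caron and Rousseau on sparse random graphs with a dense core. The proof counts the periphery nodes that have a neighbour in the core. Given the node weights, every count that it estimates is a sum of independent indicators, and the strong law of large numbers and one variance bound are enough. We obtain the density of the core, the criterion for sparsity and all of their sparsity rates, for any number of communities at once. The argument includes heavy-tailed weights which the original statement allows but its proof does not cover.
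\end{abstract}

\section{Introduction}\label{sec:intro}

Many transport, trade and social networks contain a tightly connected group of nodes, the \textit{core}, surrounded by a large and loosely connected \textit{periphery} \cite{BE}. Naik, Caron and Rousseau \cite{NCR} made this description into an asymptotic property: the core is a dense graph, while the network as a whole is sparse. They constructed graphs with this property in the point process framework of Caron and Fox \cite{CF}, using the multivariate weights of Todeschini, Miscouridou and Caron \cite{TMC}.

Their main theorem says that a core of finite intensity is dense, and that the whole graph is then sparse exactly when the periphery has infinite intensity. For a model based on the generalized gamma process they also obtain polynomial rates. The proof in \cite{NCR} is a reduction to earlier theory. It adapts a strong law for edge counts \cite{CF,NSVR}, applies the sparsity theorems of \cite{CF,TMC} to the subgraph of periphery nodes, and checks the hypotheses of those theorems by regular variation \cite{BGT}.

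Here we prove these results directly, with three simplifications. Firstly, we count periphery nodes through their edges to the core. Different periphery nodes use disjoint sets of such edges, so they behave independently once the weights are given. Secondly, in the graph of size $\alpha$ we keep only the periphery nodes of weight at least $1/\alpha$. Each of them reaches the core with probability bounded away from zero, and their number is a Poisson variable. This gives the rates without Laplace exponents or regular variation. Finally, we bound the conditional mean number of edges by the square of the total weight, which removes the need for a limit theorem for edge counts. By applying this bound to the light nodes only, we prove the sparsity criterion with no moment assumption.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:properties} states the results. Section~\ref{sec:discussion} compares the argument with earlier ones, credits the ideas it borrows, and comments on the hypotheses. The whole proof is in Appendix~\ref{app:proofs}, and it uses no earlier result on random graphs. Statement numbers in \cite{NCR,TMC} refer to the arXiv versions.

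\paragraph{Notations.} All asymptotic relations hold almost surely as $\alpha\to\infty$. For nonnegative processes, $X_\alpha=O(Y_\alpha)$ and $Y_\alpha=\Omega(X_\alpha)$ both mean $\limsup X_\alpha/Y_\alpha<\infty$, and $\Theta$ means that $O$ and $\Omega$ both hold. We write $X_\alpha=o(Y_\alpha)$ if the ratio tends to $0$, and $X_\alpha\sim Y_\alpha$ if it tends to $1$. For $w,w'\in[0,\infty)^K$ we put $|w|=\sum_k w_k$ and $\langle w,w'\rangle=\sum_k w_kw'_k$.

\section{Network Models with a Core and a Periphery}\label{sec:model}

\subsection{Definitions}

Fix $K\geq2$, and let $\rho$ be a Borel measure on $\W=[0,\infty)^K\setminus\{0\}$ such that
\begin{equation}\label{eq:levy}
\int_{\W}\min(1,|w|)\,\rho(dw)<\infty.
\end{equation}
Let $\Pi=\{(w_i,\theta_i)\}$ be a Poisson process on $\W\times[0,\infty)$ with mean measure $\rho(dw)\,d\theta$. We call $w_i=(w_{i1},\ldots,w_{iK})$ the weight of the point $i$. Given $\Pi$, the edge indicators $z_{ij}=z_{ji}$, $i\leq j$, are independent, with
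\begin{equation}\label{eq:link}
\Pr(z_{ij}=1\mid\Pi)=
\begin{cases}
1-e^{-2\langle w_i,w_j\rangle}& i\neq j,\\
1-e^{-\langle w_i,w_i\rangle}& i=j.
\end{cases}
\end{equation}
The graph $G_\alpha$ consists of the edges between points with $\theta_i\leq\alpha$. Its nodes are the endpoints of these edges, so isolated points are not counted.

A point belongs to the core or to the periphery according as its weight lies in
\[
C=\{w\in\W:w_1>0\}\qquad\text{or}\qquad P=\{w\in\W:w_1=0\}.
\]
The coordinates $2,\ldots,K$ measure affiliation to $K-1$ overlapping communities, and $K=2$ is the model without community structure. We write $N_\alpha$, $N_{\alpha,c}$ and $N_{\alpha,p}$ for the numbers of nodes, core nodes and periphery nodes of $G_\alpha$. The number of edges is $N^{(e)}_\alpha$, and it splits into $N^{(e)}_{\alpha,c-c}$, $N^{(e)}_{\alpha,c-p}$ and $N^{(e)}_{\alpha,p-p}$ according to the types of the endpoints. All of these counts are nondecreasing in $\alpha$.

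\begin{definition}
The family $(G_\alpha)$ is \textit{dense} if $N^{(e)}_\alpha=\Theta(N_\alpha^2)$, and \textit{sparse} if $N^{(e)}_\alpha=o(N_\alpha^2)$. It has a \textit{dense core} if $N^{(e)}_{\alpha,c-c}=\Theta(N_{\alpha,c}^2)$.
\end{definition}

Besides \eqref{eq:levy}, we assume
\begin{equation}\label{eq:assume}
\rho\bigl((0,\infty)^K\bigr)>0,\qquad \rho(C)<\infty,\qquad \rho(P)>0.
\end{equation}
In the setting of \cite{NCR}, where the coordinates $2,\ldots,K$ are strictly positive, these are exactly the hypotheses made there (see also Section~\ref{sec:discussion}). We do not need that positivity.

\subsection{The generalized gamma model}\label{sec:ggp}

Let $\sigma\in(0,1)$ and $\tau\geq0$, and let $\{(u_i,\theta_i)\}$ be a Poisson process with mean measure $\rho_0(du)\,d\theta$, where
\[
\rho_0(du)=\frac{1}{\Gamma(1-\sigma)}\,u^{-1-\sigma}e^{-\tau u}\,du,\qquad u>0.
\]
Given this process, draw independent scores
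\[
\beta_{i1}\sim\mathrm{Ber}(1-e^{-u_i}),\qquad
\beta_{ik}\sim\mathrm{Gamma}(a_k,b_k),\quad k=2,\ldots,K,
\]
with shapes $a_k>0$ and rates $b_k>0$, and set $w_{ik}=u_i\beta_{ik}$. This is the model above with $\rho(A)=\int\Pr(u\beta\in A\mid u)\,\rho_0(du)$.

To check the assumptions, note that $\int\min(1,u)\,\rho_0(du)<\infty$ and
\begin{equation}\label{eq:kappa}
\E\bigl(|w|\bigm|u\bigr)\leq\kappa u,\qquad\text{where }\kappa=1+\sum_{k=2}^K a_k/b_k.
\end{equation}
Hence $\E(\min(1,|w|)\mid u)\leq\kappa\min(1,u)$, which gives \eqref{eq:levy}. Also, $\rho((0,\infty)^K)=\rho(C)=\int(1-e^{-u})\,\rho_0(du)$ is positive and finite, and $\rho(P)=\int e^{-u}\rho_0(du)>0$. This gives \eqref{eq:assume}.

\section{Density of the Core and Sparsity Properties}\label{sec:properties}

For $K=2$, the three statements below contain Theorem~3.1, Theorem~3.2 and Corollary~3.2.1 of \cite{NCR}. For general $K$ they give its Theorem~3.3, on graphs with communities.

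\begin{theorem}\label{thm:main}
Suppose that $\rho$ satisfies \eqref{eq:levy} and \eqref{eq:assume}. Then, almost surely,
\[
N^{(e)}_{\alpha,c-c}=\Theta(N_{\alpha,c}^2)
\qquad\text{and}\qquad
N^{(e)}_\alpha=
\begin{cases}
\Theta(N_\alpha^2)&\text{if }\rho(P)<\infty,\\
o(N_\alpha^2)&\text{if }\rho(P)=\infty.
\end{cases}
\]
\end{theorem}

In the generalized gamma model, the parameter $\sigma$ controls how sparse each region is.

\begin{theorem}\label{thm:rates}
In the model of Section~\ref{sec:ggp} with $\sigma\in(0,1)$ and $\tau>0$, almost surely,
\begin{equation}\label{eq:rates}
\begin{aligned}
N^{(e)}_\alpha&=O\Bigl(N_\alpha^{\frac{2}{1+\sigma}}\Bigr),&\qquad
N^{(e)}_{\alpha,c-c}&=\Theta\bigl(N_{\alpha,c}^2\bigr),\\
N^{(e)}_{\alpha,p-p}&=O\Bigl(N_{\alpha,p}^{\frac{2}{1+\sigma}}\Bigr),&
N^{(e)}_{\alpha,c-p}&=O\Bigl(\bigl(\sqrt{N_{\alpha,c}N_{\alpha,p}}\bigr)^{\frac{2}{1+\sigma/2}}\Bigr).
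\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:size}
Under the hypotheses of Theorem~\ref{thm:rates}, almost surely,
\[
N_{\alpha,c}=O\Bigl(N_\alpha^{\frac1{1+\sigma}}\Bigr)
\qquad\text{and}\qquad
\frac{N_{\alpha,c}}{N_\alpha}=O(\alpha^{-\sigma}).
\]
\end{corollary}

All of these follow from the three bounds of Proposition~\ref{prop:bounds}. The core spans $\Omega(\alpha^2)$ edges. A positive fraction of the periphery points of weight at least $1/\alpha$ are nodes of $G_\alpha$. Any class of points whose total weight grows linearly spans $O(\alpha^2)$ edges.

\section{Discussion}\label{sec:discussion}

\paragraph{Earlier proofs.}
The closest argument is that of Caron and Fox \cite{CF}, which was extended to vector weights in \cite{TMC} and on which \cite{NCR} relies. It treats edges by strong laws for exchangeable arrays and for $U$- and $V$-statistics. For nodes, it divides the $\theta$-axis into two interlaced sets and counts the points of one set that are linked to the other. This count is a mixed Poisson variable, whose parameter involves the Laplace exponent at a random argument. A further strong law and a Tauberian estimate then give its growth.

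We owe to \cite{CF} the idea of gaining independence by counting across a bipartition. What we add is the choice of the core itself as one side, with a cut-off at weight $1/\alpha$ on the other. After this choice only Poisson variables and sums of independent indicators remain, and the same two-line lemma handles both nodes and edges.

Another route is the general theory of graphex processes. Veitch and Roy \cite{VR} relate sparsity to the support of an integrable graphon. Caron, Panero and Rousseau \cite{CPR} compute variances by the Mecke formula, under assumptions of integrability and regular variation and a bound on common neighbours. They obtain asymptotic constants and degree distributions, which our argument does not attempt.

The other devices that we use are also known. Trapping the size of the core between its edge count and its number of Poisson points is taken from \cite{NCR}. Combining a variance bound along a subsequence with monotonicity is classical \cite{Etemadi}, and is applied to these graphs in \cite{CPR}. Setting aside a class of heavy points of finite intensity is familiar from the local finiteness conditions for graphex processes \cite{VR}.

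\paragraph{Heavy-tailed weights.}
The proof in \cite{NCR} starts from $N^{(e)}_\alpha=\Theta(\alpha^2)$, deduced from $N^{(e)}_\alpha\sim I\alpha^2/2$ with
\[
I=\iint\bigl(1-e^{-2\langle w,w'\rangle}\bigr)\rho(dw)\rho(dw').
\]
This needs $I<\infty$. The corresponding result \cite[Proposition~4]{TMC} ensures it by a first moment assumption, but \cite[Theorem~3.1]{NCR} has no such hypothesis, and $I$ can be infinite. For example, take $K=2$ and $\tau=0$ in Section~\ref{sec:ggp}. If $w_2\geq1$, then by \eqref{eq:tail} below the weights $w'\in P$ with $w'_2\geq1/w_2$ contribute at least a constant times $w_2^\sigma$ to the integral in $w'$. Integrating over the core weights $w$ with $u\geq1$ and $\beta_2\geq1$ bounds $I$ below by a positive multiple of $\int_1^\infty u^{\sigma}u^{-1-\sigma}du=\infty$. Our proof shows that the theorem is true as stated in such cases too.

\paragraph{Zero community weights.}
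The hypotheses of \cite[Theorem~3.3]{NCR} are written in terms of the masses of $(0,\infty)^K$ and $\{0\}\times(0,\infty)^{K-1}$, and its proof identifies these with $\rho(C)$ and $\rho(P)$. This is valid when the community weights are strictly positive, as they are in the model of that paper. For $K\geq3$ the displayed hypotheses alone do not force it, and the condition $\rho(C)<\infty$ cannot be omitted.

To see this, take $K=3$ and $\rho=\delta_{(1,1,1)}+\delta_{(0,1,1)}+\nu$, where $\nu$ is an infinite measure on $(0,\infty)^2\times\{0\}$ satisfying \eqref{eq:levy}. The edges within the core form the graph generated by $\delta_{(1,1,1)}+\nu$. Theorem~\ref{thm:main}, with the first and third coordinates exchanged, shows that this graph is sparse, so the core is not dense. For this reason we state \eqref{eq:assume} in terms of $C$ and $P$.

\section{Conclusions}

The core-periphery theorems of \cite{NCR} need only orders of magnitude, and these can be read from conditional means. Since the core has of order $\alpha$ points with weights bounded below, it is dense, and it attaches a fixed fraction of the periphery down to weight $1/\alpha$. The sparsity criterion and the rates then come from the tail of the periphery measure near zero.

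\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation and preliminaries}

For a Borel set $A\subseteq\W$, consider the points with $\theta_i\leq\alpha$ and $w_i\in A$. Let $Q_\alpha(A)$ be their number, $S_\alpha(A)$ the sum of their $|w_i|$, and $N^{(e)}_\alpha(A)$ the number of edges among them. The first two are nondecreasing in $\alpha$ and have i.i.d.\ increments over unit intervals. So the strong law of large numbers gives
\begin{equation}\label{eq:slln}
\frac{Q_\alpha(A)}{\alpha}\to\rho(A),\qquad
\frac{S_\alpha(A)}{\alpha}\to\int_A|w|\,\rho(dw),
\end{equation}
whenever the limit in question is finite. From \eqref{eq:link}, $1-e^{-x}\leq x$ and $\langle w,w'\rangle\leq|w||w'|$, we have
\begin{equation}\label{eq:square}
\E\bigl(N^{(e)}_\alpha(A)\bigm|\Pi\bigr)\leq S_\alpha(A)^2.
\end{equation}

Split $\W$ into the light weights $L=\{|w|\leq1\}$ and the heavy weights $H=\{|w|>1\}$. Condition \eqref{eq:levy} says that
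\begin{equation}\label{eq:LH}
\int_L|w|\,\rho(dw)<\infty\qquad\text{and}\qquad\rho(H)<\infty.
\end{equation}
Thus $S_\alpha(L)$ has finite mean and $S_\alpha(H)$ has finitely many terms, so $G_\alpha$ is almost surely finite by \eqref{eq:square}. The tail of the periphery measure,
\[
\tail(x)=\rho\bigl(\{w\in P:|w|\geq x\}\bigr),\qquad x>0,
\]
is finite by \eqref{eq:levy}, and increases to $\rho(P)$ as $x\downarrow0$.

\begin{lemma}\label{lem:var}
For each $\alpha\in D=\{1,2,4,8,\ldots\}$, let $X_\alpha\geq0$ have finite mean $m_\alpha$ and variance at most $m_\alpha$. Then $|X_\alpha-m_\alpha|=o(m_\alpha+\alpha)$ almost surely along $D$. In particular, along $D$ we have $X_\alpha=O(m_\alpha+\alpha)$, and $X_\alpha\sim m_\alpha$ if $m_\alpha=\Omega(\alpha)$.
\end{lemma}

\begin{proof}
We have
\[
\E\sum_{\alpha\in D}\Bigl(\frac{X_\alpha-m_\alpha}{m_\alpha+\alpha}\Bigr)^2
\leq\sum_{\alpha\in D}\frac{m_\alpha}{(m_\alpha+\alpha)^2}
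\leq\sum_{\alpha\in D}\frac1\alpha=2.
\]
So the random series converges almost surely, and its terms tend to zero.
\end{proof}

The variance condition holds for Poisson variables, and for finite or countable sums of independent indicators with finite mean. For sums of indicators we apply the lemma conditionally on $\Pi$. Its conclusion then holds almost surely for almost every $\Pi$, and therefore almost surely.

\subsection{Three bounds}

\begin{proposition}\label{prop:bounds}
Under \eqref{eq:levy} and \eqref{eq:assume}, each of the following holds almost surely.
\begin{enumerate}
\item[(i)] $N^{(e)}_{\alpha,c-c}=\Omega(\alpha^2)$.
\item[(ii)] $N_{\alpha,p}=\Omega\bigl(\alpha\,\tail(2/\alpha)\bigr)$.
\item[(iii)] $N^{(e)}_\alpha(A)=O(\alpha^2)$, for any fixed Borel set $A$ with $\int_A|w|\,\rho(dw)<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:assume} there is $\varepsilon>0$ such that the set $B=[\varepsilon,\infty)^K\subseteq C$ has $0<\rho(B)<\infty$. Then $Q_\alpha(B)\sim\rho(B)\alpha$ by \eqref{eq:slln}. We first let $\alpha\to\infty$ along $D$.

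(i) Given $\Pi$, the count $N^{(e)}_{\alpha,c-c}$ is a finite sum of independent indicators, with mean at least
\[
\bigl(1-e^{-2\varepsilon^2}\bigr)\binom{Q_\alpha(B)}{2}=\Omega(\alpha^2).
\]
Lemma~\ref{lem:var} gives the bound.

(ii) Let $T_\alpha$ be the number of periphery points with $\theta_i\leq\alpha$ and $|w_i|\geq1/\alpha$. It is a Poisson variable with mean $\alpha\tail(1/\alpha)$, which is $\Omega(\alpha)$ because $\rho(P)>0$. By Lemma~\ref{lem:var}, $T_\alpha\sim\alpha\tail(1/\alpha)$.

Let $X_\alpha$ be the number of these points that have a core neighbour in $G_\alpha$. Given $\Pi$, this is a sum of $T_\alpha$ indicators. They are independent, since they depend on disjoint sets of the variables $z_{ij}$. If $i$ is one of the $T_\alpha$ points and $w_j\in B$, then $\langle w_i,w_j\rangle\geq\varepsilon|w_i|\geq\varepsilon/\alpha$. Each indicator therefore has conditional mean at least
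\[
1-e^{-2\varepsilon Q_\alpha(B)/\alpha}\;\longrightarrow\;1-e^{-2\varepsilon\rho(B)}>0.
\]
Hence $\E(X_\alpha\mid\Pi)=\Omega(T_\alpha)$, and Lemma~\ref{lem:var} gives $N_{\alpha,p}\geq X_\alpha=\Omega(\alpha\tail(1/\alpha))$.

(iii) Given $\Pi$, the count $N^{(e)}_\alpha(A)$ is a sum of independent indicators. Its mean is finite and $O(\alpha^2)$, by \eqref{eq:square} and \eqref{eq:slln}. Lemma~\ref{lem:var} gives the bound.

For general $\alpha\geq1$, choose $d\in D$ with $d\leq\alpha<2d$. Each of the three counts lies between its values at $d$ and at $2d$. Since $\alpha/2<d\leq\alpha$ and $\tail(1/d)\geq\tail(2/\alpha)$, the bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

A graph on $n$ nodes has at most $n^2$ edges, loops included. So
\[
N^{(e)}_{\alpha,c-c}\leq N_{\alpha,c}^2\leq Q_\alpha(C)^2.
\]
The left side is $\Omega(\alpha^2)$ by Proposition~\ref{prop:bounds}(i), and the right side is $O(\alpha^2)$ by \eqref{eq:slln}. All three terms are therefore $\Theta(\alpha^2)$. This shows that the core is dense, and also that
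\begin{equation}\label{eq:coresize}
N_{\alpha,c}=\Theta(\alpha).
\end{equation}

If $\rho(P)<\infty$, then $\rho(\W)<\infty$. The same reasoning applied to
\[
N^{(e)}_{\alpha,c-c}\leq N^{(e)}_\alpha\leq N_\alpha^2\leq Q_\alpha(\W)^2
\]
shows that the graph is dense.

If $\rho(P)=\infty$, then $\tail(2/\alpha)\to\infty$, and Proposition~\ref{prop:bounds}(ii) gives $\alpha=o(N_\alpha)$. An edge either has only light endpoints, or joins a heavy point to one of the $N_\alpha$ nodes. By \eqref{eq:LH}, Proposition~\ref{prop:bounds}(iii) and \eqref{eq:slln},
\[
N^{(e)}_\alpha\leq N^{(e)}_\alpha(L)+Q_\alpha(H)\,N_\alpha
=O(\alpha^2+\alpha N_\alpha)=o(N_\alpha^2).
\]
So the graph is sparse. \qed

\subsection{Proof of Theorem \ref{thm:rates} and Corollary \ref{cor:size}}

A point with $\beta_1=0$, $\beta_2\geq1$ and $u\in[x,2x]$ lies in the periphery and has $|w|\geq x$. For $0<x\leq1$ and any $\tau\geq0$, it follows that
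\begin{equation}\label{eq:tail}
\tail(x)\geq\Pr(\beta_2\geq1)\int_x^{2x}e^{-u}\rho_0(du)
\geq\frac{\Pr(\beta_2\geq1)\,e^{-2(1+\tau)}}{2^{1+\sigma}\,\Gamma(1-\sigma)}\;x^{-\sigma},
\end{equation}
where the constant is positive. Proposition~\ref{prop:bounds}(ii) and \eqref{eq:coresize} now give
\begin{equation}\label{eq:nodes}
N_{\alpha,c}=\Theta(\alpha),\qquad
N_\alpha\geq N_{\alpha,p}=\Omega(\alpha^{1+\sigma}),\qquad
\sqrt{N_{\alpha,c}N_{\alpha,p}}=\Omega(\alpha^{1+\sigma/2}).
\end{equation}
The first two relations prove Corollary~\ref{cor:size}.

Since $\tau>0$, \eqref{eq:kappa} gives $\int_{\W}|w|\,\rho(dw)\leq\kappa\int_0^\infty u\,\rho_0(du)<\infty$. By Proposition~\ref{prop:bounds}(iii) with $A=\W$, every edge count in \eqref{eq:rates} is $O(\alpha^2)$. By \eqref{eq:nodes}, the expression inside each of the three $O$-terms of \eqref{eq:rates} is $\Omega(\alpha^2)$. This proves those three bounds, and the relation for the core is part of Theorem~\ref{thm:main}. \qed

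\end{document}
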